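# Path Reference Estimator for Three-State Latent Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial-time algorithm is given for learning, in total variation, the leaf distribution of any Markov model on a given tree whose hidden variables have three states. Nothing is assumed about the shape of the tree, the ranks of the transition matrices or the probabilities of the states. Two states were known to be tractable, and four states encode parity with noise even when the tree is given, so this settles the remaining case for given trees. The algorithm compresses each subtree to a short summary and tests it against reference features computed from the other leaves. The main step shows that if every available compression loses information, then one of the losses is visible along a single path of the tree, where it can be found efficiently. The output is a latent tree model with polynomially many states.

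## 1 Introduction

A latent tree model is a Markov model on a tree in which only the leaves are observed. Phylogenies, hidden Markov models and mixtures of product distributions are all of this form. Spectral methods [2][3][4][5] learn such models when the transition matrices are well conditioned. Without that assumption, efficient algorithms are known for two hidden states [1][6], for star-shaped trees with any fixed number of states [7], and for chains when the learner may draw conditional samples [8][9].

How many hidden states can be handled on an arbitrary tree from ordinary samples? Cryan, Goldberg and Goldberg [1] solved the two-state case and conjectured that their technique extends to more states (see [2]). Mossel and Roch [2], using a construction from [10], observed that four states already encode parity with noise. Their hard instances all lie on one fixed tree, so knowing the tree does not help. They traced the difficulty to matrices that are singular but have rank greater than one. Such matrices do not exist with two states. They do exist with three, and neither result covers that case.

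We show that three states can be learned in polynomial time on every given tree. The proof has three parts: 1) along a path, dependence between one variable and all the others can be detected efficiently (Theorem 1); 2) on a tree, suitable dependence can always be localized to a path (Theorem 2); 3) compressing subtrees until no path reveals a loss gives an accurate model (Theorem 3). Unlike [1], we take the tree as input, and our hypothesis has more states than the target.

## 2 Path Reference Estimator

Let $T$ be a tree with $n\ge3$ leaves. Each leaf $i$ carries an observed variable $x_i$ with at most $m$ values, and each internal node $a$ carries a hidden variable $s_a\in\{1,2,3\}$. Given $s_a$, the components of $T-a$ are independent. Let $P$ be the law of the leaves.

We suppress nodes of degree two and split larger nodes into copies, so that all internal nodes have degree three. We root $T$ at leaf $0$. Every internal node then has two children, and the child of the root is called the *top node*.

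A *system of summaries* sets $Y_i=x_i$ at each leaf. At an internal node $a$ with children $b,b'$, it sets $W_a=(Y_b,Y_{b'})$ and lets $Y_a$ be a function of $W_a$.

A *reference feature* for $a$ is a $[-1,1]$-valued function $g$ of the leaves not below $a$. It is independent of $W_a$ given $s_a$. Using such a variable in place of a hidden class goes back to co-training [11], and the term is from [12]. Its *defect* is

$$\Delta_a(g)=E\,\big|E[g\mid W_a]-E[g\mid Y_a]\big|. \tag{1}$$

This is a seminorm of the vector $E[g\mid s_a]\in\mathbb R^3$, and it is at most twice the sup norm of that vector. The estimator seeks summaries for which all reference features read along paths have small defect.

### 2.1 Theoretical Analysis

For a real random variable $f$ and a finite random variable $Z$, define

$$\operatorname{dep}(f;Z)=\sum_z\big|E[f\,1_{Z=z}]\big|=\max_{|G|\le1}E[f\,G(Z)].$$

It does not decrease when variables are added to $Z$.

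Let $h$ be a signed measure on the values of a variable $s$, and let $k$ be a function of $s$. We write $\|h\|=\sum_s|h_s|$ and $h(k)=\sum_sh_sk(s)$, and $kh$ is the measure with entries $k(s)h_s$. For a random variable $G$, we write $h[G]=h(E[G\mid s])$. Unmarked norms of vectors are $\ell_1$ norms. The *likelihoods* of an observation $z$ are the functions $o_y(s)=\Pr(z=y\mid s)$. They satisfy $\sum_y\|o_yh\|=\|h\|$.

**Lemma 1.** *Let $\pi$ be a positive distribution on three states, let $1,u,v$ be an orthonormal basis of $L^2(\pi)$, and let $o_y$ be likelihoods. Put*

$$\kappa_1=E[u^2v],\quad \kappa_2=E[uv^2],\quad \alpha_y=E[o_yu],\quad\beta_y=E[o_yv],\quad\lambda_y=E[o_yu^2].$$

*Then $\lambda$ is a probability vector, $|\kappa_1|\le\|v\|_\infty$, $|\kappa_2|\le\|u\|_\infty$, and*

$$o_yu=\alpha_y+\lambda_yu+(\kappa_1\alpha_y+\kappa_2\beta_y)v. \tag{2}$$

*Moreover, some state $s$ has $|u(s)v(s)|\ge4|\kappa_1\kappa_2|$.*

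**Proof:** The claims about $\lambda,\kappa_1,\kappa_2$ follow from $Eu^2=Ev^2=1$. Expanding in the basis gives $uv=\kappa_1u+\kappa_2v$, and then Formula (2).

Suppose $\kappa_1\kappa_2\ne0$. The function $\kappa_1\kappa_2uv$ is nonzero and has mean zero, so it is positive at some state. At that state, $(uv)^2=(\kappa_1u+\kappa_2v)^2\ge4\kappa_1\kappa_2uv=4|\kappa_1\kappa_2||uv|>0$. ∎

#### 2.1.1 The case of a path

For an observation $z$ with likelihoods $o_y$, put $d(h)=\sum_y|h(o_y)|$. The next lemma treats an observation that barely detects $h$.

**Lemma 2.** *Let $0<\zeta\le1/64$. Let $\pi$ be a distribution on three states, of which state 3 is the least likely. If $d(h)<\zeta^2\|h\|$, then one of the following holds.*

1) *For some probability vector $\lambda$,*
$$\sum_y\|o_yh-\lambda_yh\|\le\zeta\|h\|+4|h_3|\,1_{\pi_3<\zeta}.$$

2) *There are numbers $\lambda'_y$ and functions $\psi_y$ with*
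$$o_yh=\lambda'_yh+E[\psi_y(z)\mid s]\,\pi,\qquad\|\lambda'\|\le1+\zeta,\qquad\|\psi_y\|_\infty\le5\|h\|/\zeta.$$

**Proof:** Scale so that $\|h\|=1$. The total mass $\rho_0=\sum_sh_s$ satisfies $|\rho_0|\le d(h)\le\zeta^2$.

Suppose $\pi_3<\zeta$, and take $\lambda_y=o_y(1)$. The measure $o_yh-\lambda_yh$ vanishes at state 1 and has total mass $h(o_y)-\lambda_y\rho_0$. Its norm is therefore at most $|h(o_y)|+\lambda_y|\rho_0|+2|o_y(3)-o_y(1)||h_3|$. Summing over $y$ gives $2\zeta^2+4|h_3|$, so Case 1 holds.

Now suppose $\pi_3\ge\zeta$. Write $\rho=h/\pi=\rho_0+\rho_1u$ with $\rho_1\ge0$ and $1,u,v$ orthonormal. Since $E|\rho|=1$ and $E\rho^2\le1/\zeta$, we have $1/2\le\rho_1\le\zeta^{-1/2}$. Also $\|u\|_\infty,\|v\|_\infty\le\zeta^{-1/2}$.

Use the notation of Lemma 1 and put $c_y=\kappa_1\alpha_y+\kappa_2\beta_y$. Since $\rho_1\alpha_y=h(o_y)-\rho_0E[o_y]$,

$$\rho_1\|\alpha\|\le2\zeta^2,\qquad\|c\|\le\zeta^{-1/2}(\|\alpha\|+\|\beta\|).$$

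Formula (2) gives

$$o_y\rho=\lambda_y\rho+\rho_0(o_y-\lambda_y)+\rho_1\alpha_y+\rho_1c_yv. \tag{3}$$

If $\|\beta\|\le\|\alpha\|$, the last three terms have total $L^1(\pi)$ norm, summed over $y$, at most $4\zeta^2+4\zeta^{3/2}\le\zeta$. So Case 1 holds.

If $\|\beta\|>\|\alpha\|$, let $\chi(y)=\operatorname{sign}\beta_y$. Then $E[\chi(z)\mid s]=\bar\chi+\alpha^*u+\|\beta\|v$, where $|\bar\chi|\le1$ and $|\alpha^*|\le\|\alpha\|\le4\zeta^2$. Solve for $v$ and substitute in Formula (3). This gives the identity of Case 2 with

$$\lambda'_y=\lambda_y-\frac{c_y\alpha^*}{\|\beta\|},\qquad \psi_y(z)=\rho_0(1_{z=y}-\lambda_y)+\rho_1\alpha_y+\frac{c_y}{\|\beta\|}\big(\rho_1(\chi(z)-\bar\chi)+\alpha^*\rho_0\big).$$

Both bounds follow from $\|c\|/\|\beta\|\le2\zeta^{-1/2}$. ∎

**Theorem 1.** *Let $s_1,\dots,s_\ell$ be a three-state Markov chain, not necessarily homogeneous, with $\ell\le n$. Let $z_0,\dots,z_\ell$ have at most $K$ values each and be independent given the chain. Suppose $z_0$ depends only on $s_1$, and $z_t$ only on $s_t$ for $t\ge1$. Let $0<\tau\le1$.*

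*In time $\operatorname{poly}(n,K,1/\tau)$, using expectations estimated to inverse-polynomial accuracy, one can construct a list $\mathcal G$ of $\pm1$-valued functions of $z_1,\dots,z_\ell$ such that, for every $f=f(z_0)$ with $|f|\le1$,*

$$\operatorname{dep}(f;z_1,\dots,z_\ell)\ge\tau\quad\Longrightarrow\quad\max_{g\in\mathcal G}E[fg]\ge(\tau/64n)^3. \tag{4}$$

**Proof:** Put $\zeta=\tau/(64n)$, $\delta_0=\zeta^4/(Kn^2)$ and $\xi=\delta_0/(5K^2)$.

*Construction.* Starting from $\mathcal G_{\ell+1}=\{\pm1\}$, we build lists $\mathcal G_t$ of functions of $z_t,\dots,z_\ell$. Each contains the constants $\pm1$ and has the following property. For every $g^*=\sum_y1_{z_t=y}\,g_y$ with all $g_y\in\mathcal G_{t+1}$, some $g\in\mathcal G_t$ satisfies

$$\operatorname{dep}(g-g^*;z_i)\le\delta_0\quad\text{for all }i<t. \tag{5}$$

Form these sums one value $y$ at a time, and prune the list of partial sums after each addition. To prune, estimate the signature $(E[g1_{z_i=b}])_{i<t,\,b}$ of each candidate to accuracy $\xi$. Keep a candidate only if its estimate is more than $3\xi$, in sup norm, from those already kept.

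Each pruning changes a signature by at most $5\xi$ per entry, so $K$ prunings give Formula (5). The signature is a 1-Lipschitz function of $E[g\mid s_t]\in[-1,1]^3$. Kept vectors are therefore $\xi$-separated, and at most $(1+2/\xi)^3$ are kept. Each function is stored as a table of pointers into $\mathcal G_{t+1}$. We output $\mathcal G=\mathcal G_1$.

*Two recurrences.* Put $s_{\ell+1}=s_\ell$, and let $\mathsf T$ push a measure one step along the chain. For $h$ on $s_t$, let $M_t(h)$ be the maximum of $h[g]$ over all functions $|g|\le1$ of $z_t,\dots,z_\ell$. Let $N_t(h)$ be the maximum over $\mathcal G_t$.

Define $\operatorname{cost}_t(h)$ as the infimum of $\sum_{i<t}\|f_i\|_\infty$ over representations $h_s=E[1_{s_t=s}\sum_{i<t}f_i(z_i)]$. Then $M_t(h)\le\|h\|$ and $\operatorname{cost}_{t+1}(\mathsf Th)\le\operatorname{cost}_t(h)$. By conditioning on $z_t$ and by Formula (5),

$$M_t(h)=\sum_yM_{t+1}(\mathsf T(o_yh)),\qquad N_t(h)\ge\sum_yN_{t+1}(\mathsf T(o_yh))-\delta_0\operatorname{cost}_t(h). \tag{6}$$

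The last sum is at least $N_{t+1}(\mathsf Th)$, by sublinearity. It is also at least $d(h)$, because $\pm1\in\mathcal G_{t+1}$.

*Comparison.* We define families $H_t$ of measures on $s_t$. The family $H_1$ consists of the measure $h^f_s=E[f1_{s_1=s}]$. For each $h\in H_t$ with $t\le\ell$, use the observation $z_t$ and take the first action that applies:

- *Stop*, if $d(h)\ge\zeta^2\|h\|$.
- *Skip*, if Case 1 of Lemma 2 holds: put $\mathsf Th$ in $H_{t+1}$.
- *Read*, if Case 2 holds: put every $\mathsf T(o_yh)$ in $H_{t+1}$.

All members of $H_{\ell+1}$ stop, with $d(h)=|\sum_sh_s|=M_{\ell+1}(h)=N_{\ell+1}(h)$. Let $D$ be the sum of $d(h)$ over all stopped measures.

By induction, $\sum_{h\in H_t}|h_s|\le\Pr(s_t=s)$. Hence the skips at one time step lose at most $5\zeta$ in the recurrence for $M$. Reads lose nothing, and a stopped measure has $M_t(h)\le d(h)/\zeta^2$. Therefore

$$\tau\le M_1(h^f)\le D/\zeta^2+5n\zeta,$$

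which gives $D\ge59\zeta^3$.

The total cost $C_t$ of $H_t$ satisfies $C_1\le1$ and, by Lemma 2, $C_{t+1}\le(1+\zeta)C_t+5K/\zeta$. Thus $C_t\le12Kn/\zeta$. The recurrence for $N$ now gives $N_1(h^f)\ge D-12Kn^2\delta_0/\zeta\ge\zeta^3$. ∎

The correlation in Formula (4) does not depend on $K$. This matters because the observations will be summaries, whose alphabet size is itself determined by that correlation.

#### 2.1.2 The case of a tree

In this subsection the model is as above, with at most $n$ leaves, but the leaves carry arbitrary finite variables $z_i$. Some non-root leaves are *marked*. We require at least one marked leaf, and one below every internal node.

Let $c$ be marked, and let $c'$ be another marked leaf or the root. Then $Z(c,c')$ denotes $z_{c'}$ together with the unmarked non-root leaves whose parents lie on the path from $c$ to $c'$.

**Theorem 2.** *Let $0<\eta\le1$. Suppose that every marked leaf $c$ has a function $\varphi_c=\varphi_c(z_c)$ with $|\varphi_c|\le1$, $E\varphi_c=0$ and*

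$$\operatorname{dep}(\varphi_c;\text{all other leaves})\ge\eta.$$

*Then $\operatorname{dep}(\varphi_c;Z(c,c'))\ge(\eta/30n)^6$ for some $c,c'$.*

**Proof:** Put $L=30n/\eta$, $\theta=L^{-3}$ and $\tau=L^{-6}$. Suppose, for a contradiction, that

$$\operatorname{dep}(\varphi_c;Z(c,c'))<\tau\quad\text{for all }c,c'. \tag{7}$$

A *fork* is an internal node with marked leaves in both child subtrees. A *key node* is a fork or a marked leaf. For a key node $a$, let $n_a$ be the number of marked leaves in its subtree. Let $p(a)$ be its nearest proper ancestor that is a fork or the root. Each node strictly between $a$ and $p(a)$ has an unmarked leaf as a child, and $U_a$ denotes these leaves. The *branch* of $a$ consists of $U_a$ and the leaves of its subtree. We write $s_i=z_i$ at leaves, and $\pi_a$ for the law of $s_a$.

A *path function* at a node $w$ is a product $\varphi_cG$, where $c$ is a marked leaf in the subtree of $w$, and $|G|\le1$ depends only on the unmarked leaves whose parents lie on the path from $c$ to $w$.

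For $h$ on $s_a$, define two seminorms:

- $\Psi_{c,a}(h)$ is the maximum of $h[\varphi_cG]$ over functions $|G|\le1$ of the other leaves in the subtree of $a$.
- $\Phi_{c,a}(h)$ is the same maximum restricted to path functions.

Define $\Psi^+_{c,a}$ and $\Phi^+_{c,a}$ in the same way for $h$ on $s_{p(a)}$, allowing $G$ to depend on $U_a$ as well.

We prove two claims for all key nodes, by induction from the leaves.

**(A)** If $a$ is a fork, there are path functions $F_a,F'_a$ at $a$ such that every function $k$ of $s_a$ can be written as

$$k=k_0+k_1E[F_a\mid s_a]+k_2E[F'_a\mid s_a],\qquad|k_j|\le L\|k\|_{L^2(\pi_a)}/3.$$

**(B)** Some marked leaf $c$ in the subtree of $a$ satisfies, for all $h$,

$$\Psi_{c,a}(\pi_a)\le3(n_a-1)\theta,\qquad\Psi_{c,a}(h)\le\sum_{c'}\Phi_{c',a}(h)+\frac{2(n_a-1)}L\|h\|. \tag{8}$$

The sum is over the marked leaves of that subtree. Both claims are immediate at a marked leaf.

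*Step 1: from $a$ to $p=p(a)$.* Assume the claims at $a$, and let $c$ be the leaf in (B). Write $\pi=\pi_p$.

A measure $h$ on $s_p$ induces measures $h^y$ on $s_a$, one for each value $y$ of $U_a$, with $\sum_y\|h^y\|\le\|h\|$. We have $\Psi^+_{c,a}(h)=\sum_y\Psi_{c,a}(h^y)$, and likewise for $\Phi$. So the second inequality in Formula (8) holds unchanged for $\Psi^+$ and $\Phi^+$.

The first inequality becomes

$$\Psi^+_{c,a}(\pi)\le3(n_a-1)\theta+\theta. \tag{9}$$

If $a$ is a leaf, this follows from Formula (7). If $a$ is a fork, write $E[\varphi_cG]=E[k(U_a,s_a)]$, where $k(y,\cdot)=E[\varphi_cG(y,\cdot)\mid s_a]$. For each $y$, this function is bounded by 1, and its $\pi_a$-mean is at most $\Psi_{c,a}(\pi_a)$ in absolute value. Expand it by (A). Since $|EF_a|,|EF'_a|\le\tau$, we get $|k_0(y)|\le\Psi_{c,a}(\pi_a)+2L\tau/3$. By Formula (7), the terms $E[k_1(U_a)F_a]$ and $E[k_2(U_a)F'_a]$ are each at most $L\tau/3$. As $4L\tau/3\le\theta$, Formula (9) follows.

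Let $\pi^s$ be the restriction of $\pi$ to the single value $s$. By the Markov property,

$$\sum_s\Psi^+_{c,a}(\pi^s)=\operatorname{dep}(\varphi_c;\,s_p,\text{ other leaves of the branch})\ge\eta.$$

Consequently

$$\sum_{c'}\sum_s\Phi^+_{c',a}(\pi^s)\ge\eta-2n/L\ge\eta/2. \tag{10}$$

If $p$ is a fork, this sum has at most $3n$ terms. So some path function $F$ at $p$, depending only on the branch of $a$, has $E|E[F\mid s_p]|\ge\eta/(6n)=5/L$.

*Step 2: the two branches of a fork are nearly orthogonal.* Let $p$ be a fork, and let $a,b$ be the key nodes with $p(a)=p(b)=p$. Call their branches $A$ and $B$. Step 1 gives path functions $F$ on $A$ and $F'$ on $B$. Put $f=E[F\mid s_p]$ and $g=E[F'\mid s_p]$.

Both functions have $L^2(\pi)$ norm at least $5/L$. By Formula (7), $|Ef|$, $|Eg|$ and $|E[fg]|=|E[FF']|$ are at most $\tau$. The Gram matrix of $1,f,g$ therefore has least eigenvalue at least $25/L^2-2\tau\ge9/L^2$. Since there are only three states, $\pi$ is positive and $1,f,g$ form a basis. This proves (A) at $p$. It also shows that $\|k\|_\infty\le L\|k\|_{L^2(\pi)}$ for every function $k$ of $s_p$.

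Next, every function $|H|\le1$ of the whole branch $B$ satisfies

$$|E[fH]|=|E[FH]|\le L\tau. \tag{11}$$

If $b$ is a leaf, this follows from Formula (7). If $b$ is a fork, replace $H$ by $E[H\mid U_b,s_b]$ and expand by (A). This gives

$$E[FH]=E\big[F\,\big(k_0(U_b)+k_1(U_b)F_b+k_2(U_b)F'_b\big)\big].$$

Each of the three terms is read along one path, so it is at most $L\tau/3$ in absolute value. Symmetrically, $|E[gH]|\le L\tau$ for functions $|H|\le1$ of $A$.

Let $u$ be $f-Ef$ normalized in $L^2(\pi)$, and complete $1,u$ to an orthonormal basis $1,u,v$. Then $\|u\|_\infty,\|v\|_\infty\le L$. By Formula (11), $|E[uH]|\le L^2\tau$ for functions $|H|\le1$ of $B$. In particular $|E[ug]|\le L^2\tau$, so $|E[vg]|\ge5/(2L)$. Using $v=(g-Eg-E[ug]u)/E[vg]$, we conclude that, for $|H|\le1$,

$$|E[uH]|\le\theta\ \text{ if }H\text{ is a function of }B,\qquad|E[vH]|\le\theta\ \text{ if }H\text{ is a function of }A. \tag{12}$$

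*Step 3: choosing the marked leaf.* Let $c$ and $\tilde c$ be the leaves given by (B) at $a$ and $b$. Put

$$\Psi=\Psi^+_{c,a},\qquad\tilde\Psi=\Psi^+_{\tilde c,b},\qquad\omega=\Psi(u\pi)\le1,\qquad\tilde\omega=\tilde\Psi(v\pi)\le1.$$

Expand $h$ in the measures $\pi,u\pi,v\pi$. Its coefficients are bounded by $\|h\|$, $L\|h\|$ and $L\|h\|$. Formulas (9) and (12), with $3n\le L$, give

$$\big|\Psi(h)-\omega|h(u)|\big|\le2L\theta\|h\|,\qquad\big|\tilde\Psi(h)-\tilde\omega|h(v)|\big|\le2L\theta\|h\|. \tag{13}$$

Let $o_y$ be the likelihoods of the whole branch $B$ given $s_p$. In the notation of Lemma 1, Formula (12) says that $\|\alpha\|\le\theta$. Put $\mu_B=\|\beta\|\le1$. Define $\mu_A$ from the branch $A$ in the same way, with $u$ in place of $v$.

By conditional independence, $\Psi_{c,p}(h)=\sum_y\Psi(o_yh)$. Expanding $o_y$ in the basis gives

$$\Psi_{c,p}(\pi)\le\Psi(\pi)+\|\alpha\|\,\omega+\mu_B\Psi(v\pi)\le\Psi(\pi)+2\theta\le3(n_p-1)\theta.$$

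The same argument applies to $\tilde c$. Thus both leaves satisfy the first inequality of Formula (8) at $p$.

For general $h$, Formulas (2) and (13) give

$$\begin{aligned}\Psi_{c,p}(h)&\le\omega|h(u)|+\omega\mu_B|\kappa_2|\,|h(v)|+(L+1)^2\theta\|h\|,\\ \Psi_{\tilde c,p}(h)&\le\tilde\omega|h(v)|+\tilde\omega\mu_A|\kappa_1|\,|h(u)|+(L+1)^2\theta\|h\|.\end{aligned} \tag{14}$$

At every state $s$,

$$\mu_B|v(s)|=\sum_y\big|o_y(s)-E[o_y]-\alpha_yu(s)\big|\le2+L\theta,$$

and likewise $\mu_A|u(s)|\le2+L\theta$. At the state provided by Lemma 1, these bounds yield

$$\mu_A\mu_B|\kappa_1\kappa_2|\le(1+L\theta/2)^2. \tag{15}$$

Hence at least one of the inequalities

$$\omega\mu_B|\kappa_2|\le(1+L\theta/2)\,\tilde\omega,\qquad\tilde\omega\mu_A|\kappa_1|\le(1+L\theta/2)\,\omega$$

holds. By symmetry, suppose it is the first. Formulas (13) and (14) then give

$$\Psi_{c,p}(h)\le\Psi(h)+\tilde\Psi(h)+\big(\tfrac32L^2+6L+1\big)\theta\|h\|\le\Psi(h)+\tilde\Psi(h)+\tfrac2L\|h\|.$$

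Bounding $\Psi$ and $\tilde\Psi$ by Step 1, and using $n_p=n_a+n_b$, proves (B) at $p$. This completes the induction.

Finally, apply Formula (10) to the highest key node $a$, for which $p(a)$ is the root. Its left side equals $\sum_{c'}\operatorname{dep}(\varphi_{c'};Z(c',0))<n\tau<\eta/2$, a contradiction. ∎

The constant in Formula (15) is what keeps the bound polynomial. A tree can have linearly many nested forks, so a fixed factor lost at each fork would be exponential overall. The factor 4 in Lemma 1 exactly cancels the two factors of 2 from the likelihoods.

### 2.2 Algorithm Design

Let $a$ be an internal node. Let $b$ be the root, or an internal node whose subtree is disjoint from that of $a$. The hidden variables on the path from $a$ to $b$ form a Markov chain. Attach the following observations to it:

- the variable $z_0=W_a$, at $a$;
- at each node strictly between $a$ and $b$, the summary of its child off the path, if it has one;
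- the variable $W_b$ at $b$, or $x_0$ at the top node if $b$ is the root.

Apart from $z_0$, observations at one node are combined, and a missing observation is a constant. These variables satisfy the hypotheses of Theorem 1. Its output list $\mathcal G_{a,b}$ consists of reference features for $a$.

Given $\varepsilon\in(0,1)$, set

$$\eta=\varepsilon/(6n),\qquad\tau=(\eta/30n)^6,\qquad\gamma=(\tau/64n)^3,\qquad\nu=\gamma/48.$$

Start with an empty set $R_a$ of reference features at every internal node. All estimates use fresh samples.

1) Compute summaries from the leaves upward. At $a$, let $K_a$ be the alphabet size of $W_a$. Estimate $\Pr(W_a=w)$ and $E[r1_{W_a=w}]$, for $r\in R_a$, to accuracy $\nu^2/(10K_a)$. Put all values of estimated probability below $\nu/(2K_a)$ in one class. Process the other values in turn, using the estimated vectors $(E[r\mid W_a=w])_{r\in R_a}$. Assign $w$ to an existing centre within $3\nu$ in sup norm, or make it a new centre if there is none. Let $Y_a$ be the class of $W_a$.

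2) Construct all the lists $\mathcal G_{a,b}$ with parameter $\tau$. Estimate $\Delta_a(g)$ to accuracy $\gamma/8$ for every $g\in\mathcal G_{a,b}$.

3) If some estimate is at least $3\gamma/4$, add one such $g$ to its set $R_a$ and return to Step 1. The feature is stored with the current summary tables, so it remains a fixed function of the leaves.

4) Otherwise, output the following model, with all tables estimated from samples. Draw $(x_0,Y_{\rm top})$ from its joint law. Then, going downward, draw each $W_a$ from its conditional law given $Y_a$.

**Lemma 3.** *Let $Z$ be a function of the leaves not below $a$, and write $W=W_a$ and $Y=Y_a$. Let $\Lambda$ be the $\ell_1$ distance between the law of $(W,Z)$ and the law obtained by redrawing $W$ given $Y$. There is a function $\varphi(W)$ with $|\varphi|\le1$, $E[\varphi\mid Y]=0$ and $\operatorname{dep}(\varphi;Z)\ge\Lambda/6$. It satisfies $E[\varphi g]\le\Delta_a(g)$ for every reference feature $g$.*

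**Proof:** Put $f_w=1_{W=w}-\Pr(W=w\mid Y)$, so that $\Lambda=\sum_w\operatorname{dep}(f_w;Z)$.

The vectors $E[G(Z)\mid s_a]$ with $|G|\le1$ form a compact subset of $\mathbb R^3$. Choose from it a basis of its span of maximum volume, given by at most three functions $G_j$. This is a barycentric spanner [15]: by Cramer's rule, every member of the set has coefficients at most 1 in absolute value. Hence $\Lambda\le\sum_j\sum_w|E[f_wG_j]|$.

Take the $j$ with the largest contribution, and set $\varphi=\frac12\sum_w\operatorname{sign}(E[f_wG_j])f_w$. It has the three stated properties. The last claim follows from $E[\varphi g]=E[\varphi\,(E[g\mid W]-E[g\mid Y])]$. ∎

**Theorem 3.** *Given $T$ and independent samples from any three-state model $P$ on $T$, the algorithm outputs, with probability at least $1-\delta$, a latent tree model within total variation distance $\varepsilon$ of $P$. It uses $\operatorname{poly}(n,m,1/\varepsilon,\log(1/\delta))$ samples and time. The hidden variables of the output have $\operatorname{poly}(n/\varepsilon)$ states.*

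**Proof:** Assume first that all estimates have their stated accuracy.

*Size of the summaries.* In Step 1 the rare class has probability at most $\nu$, and the other conditional means are estimated to within $\nu$. The true vectors of two centres differ by more than $\nu$. So the corresponding posterior laws of $s_a$ differ by more than $\nu/3$ in some entry. There are therefore at most $M=1+(1+3/\nu)^3$ classes, whatever the size of $R_a$. All alphabets used in Theorem 1 have size at most $\max(m,M)^2$.

Within a class that has a centre, the true conditional means differ by at most $10\nu$. Hence $\Delta_a(r)\le12\nu=\gamma/4$ for every $r\in R_a$.

*Number of rounds.* A feature added in Step 3 has defect at least $5\gamma/8$. Its vector $E[g\mid s_a]$ is thus more than $\gamma/6$, in sup norm, from those of the features already in $R_a$. These vectors lie in $[-1,1]^3$ and do not change between rounds. So at most $n(1+12/\gamma)^3$ features are ever added. At termination,

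$$\Delta_a(g)<\gamma\quad\text{for all }a,b\text{ and all }g\in\mathcal G_{a,b}. \tag{16}$$

*Accuracy.* Fix the final summaries. A *frontier* is a set of non-root nodes whose subtrees partition the non-root leaves. For a frontier $\mathcal F$, let $Q_{\mathcal F}$ draw $(x_0,(Y_a)_{a\in\mathcal F})$ from its true law and continue downward with the exact tables. The frontier of leaves gives $P$. The frontier consisting of the top node gives the exact version $Q$ of the output.

Let $\mathcal F$ be any frontier other than the last. Mark each node $c$ whose two children are both in $\mathcal F$, and turn it into a leaf carrying $W_c$. Turn each remaining node $a\in\mathcal F$ into an unmarked leaf carrying $Y_a$. The result is exactly a three-state tree model, and each of its internal nodes has a marked leaf below it.

For each marked $c$, apply Lemma 3 with $Z$ equal to all other leaves of this model. This gives $\Lambda_c$ and $\varphi_c$.

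Suppose that $\Lambda_c\ge6\eta$ for every marked $c$. Theorem 2 gives $c,c'$ with $\operatorname{dep}(\varphi_c;Z(c,c'))\ge\tau$. The variables $Z(c,c')$ are among the observations used for $\mathcal G_{c,c'}$. By Theorem 1 and Lemma 3, some $g$ in that list has $\Delta_c(g)\ge E[\varphi_cg]\ge\gamma$. This contradicts Formula (16).

Thus some marked $c$ has $\Lambda_c<6\eta$. Replace its children by $c$ to obtain a frontier $\mathcal F'$. The distributions $Q_{\mathcal F}$ and $Q_{\mathcal F'}$ apply the same random map to the two laws compared in Lemma 3, so $\|Q_{\mathcal F}-Q_{\mathcal F'}\|<6\eta$. Fewer than $n$ such replacements lead from the leaves to the top node. Therefore $\|P-Q\|\le6n\eta=\varepsilon$.

*Estimation.* In Step 4, estimate the law of $(x_0,Y_{\rm top})$ and of each $W_a$ to $\ell_1$ error $\varepsilon/(2n)$. Each conditional table then has error at most $\varepsilon/n$, averaged over the true law of $Y_a$. That is also the law of $Y_a$ under $Q$. Replacing the tables one at a time from the bottom up changes $Q$ by at most $\varepsilon$ in $\ell_1$. The output is thus within total variation distance $\varepsilon$ of $P$.

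The defect in Step 2 is a 4-Lipschitz function of the law of $(W_a,g)$ in $\ell_1$, so it can be estimated from the empirical law. Altogether there are polynomially many expectations of bounded, efficiently computable functions, each needed to inverse-polynomial accuracy. Hoeffding's inequality and a union bound give the stated confidence. We abort if the time bound is exceeded. ∎

The algorithm never needs to know which compression is safe, since the order of the replacements appears only in the proof. Each intermediate model is an exact three-state model, so the errors add instead of compounding.

Step 1 resembles state merging for probabilistic automata [13]. Refining states by counterexamples follows Angluin [14] and its extensions to hidden Markov models [8][9]. Those three works obtain their tests from queries, whereas Theorems 1 and 2 obtain them from independent samples.

## 3 Examples

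The first example shows that marginals of a fixed order do not determine a three-state model. Start with a uniform bit $b$. Let $s=0$ if $b=0$, and let $s$ be a uniform sign if $b=1$. Given $s$, draw two independent bits, each equal to 1 with probability $(1+s)/2$. Repeat from each new bit to depth $d$.

Each child bit is independent of its parent bit. By induction, every proper subset of the $2^d$ leaves is independent of $b$. The full set is not: if a function of each child subtree has conditional mean $c(2b'-1)$ given its bit $b'$, with $c\ne0$, then their product has conditional mean $c^2b$. Now attach one further leaf, equal either to $b$ or to an independent uniform bit. The two models differ, yet they agree on every proper subset of the leaves.

The second example shows where four states break the proof. Let the state be a pair $(u,v)$ of independent uniform signs. Then $uv$ is orthogonal to $1$, $u$ and $v$, so Formula (2) fails. The node can receive $u$, emit $v$ and pass on $uv$, with no two of the three correlated. A chain of such nodes computes a parity, which is the hard instance of [2].

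## 4 Conclusions

On a given tree, latent tree models with three hidden states are learnable in polynomial time with no non-degeneracy assumption. The hypothesis can be sampled and evaluated efficiently. If parity with noise is hard, no such algorithm exists for four states [2][10], so three is the exact limit. Three questions remain:

1) Learning when the tree is unknown. This is possible for two states [1], but our result does not settle it for three.

2) Returning a hypothesis that itself has three states.

3) Reducing the degree of the polynomial, which is large and has not been optimized.
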